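# Pointwise Constraints Need Many Lagrangian Minimizers: Tight Bounds for Dual Constrained Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual methods reduce constrained learning to a sequence of unconstrained, reweighted problems. Their appeal rests on the expectation that a parametrization approximating a convex class to within $\nu$ loses $O(\nu)$ in optimality and nothing in feasibility. We show that this expectation fails for pointwise constraints, and we determine what replaces it. There are least-squares problems in which every Lagrangian minimizer, for every sample and every choice of multipliers, has optimality gap or violation probability $\Omega(\nu^{1/3})$. More generally, reaching gap $\alpha\gtrsim\nu$ and violation probability $\epsilon$ requires averaging $\Omega(\alpha^{-2}\log(1+\nu/\epsilon))$ Lagrangian minimizers. We then give a dual algorithm that matches this bound in all three parameters, with a sample complexity that does not depend on the number of models averaged.

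## 1 Introduction

Requirements such as counterfactual fairness or a cap on the prediction error concern individual inputs. They lead to learning problems whose constraints must hold almost everywhere. A common way to handle them is to give each training sample a multiplier, minimize the resulting Lagrangian, and adjust the multipliers according to the violations. This only requires an unconstrained training routine.

Chamon and Ribeiro [1] introduced probably approximately correct constrained (PACC) learning and used it to analyze this procedure. They consider convex losses, a strongly convex objective, and a possibly non-convex parametrization that approximates a convex class uniformly to within $\nu$. Their Theorem 2 states that the empirical dual problem yields a single model whose optimality gap tends to $O(\nu)$ and whose violation probability tends to zero as the sample grows. Later work recognized that recovering a feasible model from the dual is not automatic and proved weaker guarantees [2–5]. These are upper bounds for particular multipliers. They leave open whether better multipliers, tightened constraints, or a few more models could restore the original guarantee.

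We answer this question in two parts. First, we prove lower bounds that hold for all multipliers at once. A single Lagrangian minimizer cannot be guaranteed gap $\alpha$ and violation probability $\epsilon$ unless $\nu\lesssim\alpha^2\epsilon$. In particular, [1, Thm. 2] does not hold as stated. Second, we derive an algorithm that matches the lower bounds. Together, these results show that the number of Lagrangian minimizers that must be averaged is

$$
\Theta\Big(1+\frac{1}{\alpha^2}\log\Big(1+\frac{\nu}{\epsilon}\Big)\Big). \tag{1}
$$

## 2 Related work

For $m$ constraints in expectation, feasibility can be recovered by randomizing over Lagrangian minimizers [2, 6], and $m+1$ models suffice [7]. Elenter, Chamon, and Ribeiro [3] show that a single minimizer at the optimal multipliers violates such constraints by $O(\sqrt\nu)$. Their bound grows with $m$ and uses smoothness and a constraint qualification. We borrow their observation that strong convexity keeps Lagrangian minimizers close to the unparametrized solution.

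Pointwise constraints are studied by Boero et al. [4], who assume a bounded optimal multiplier. Their guarantee for a Lagrangian minimizer carries an additional complementary slackness term. Upper bounds for parametrized multipliers appear in [5]. Our examples have optimal multipliers bounded by $2$, so boundedness alone does not ensure that any minimizer is nearly feasible. We know of no earlier lower bound in this setting that covers all multipliers.

It is classical that weighted sums can miss parts of a non-convex Pareto front [8]. Lower bounds of order $\alpha^{-2}$ on the number of models are also known for boosting [9], Lagrangian relaxation [10], and the approximate Carathéodory problem [11]. Our second construction shares with these works the use of anti-concentration of sparse combinations. Those results involve neither a strongly convex objective nor a nearly convex class. These two assumptions change the answer, since (1) drops to a single model as $\nu\to0$.

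Our algorithm combines the intermediate gradient method of [12], a mirror map that interpolates between additive and multiplicative updates as in [13], capped weights as in smooth boosting [14], and Maurey's sampling argument (see [11]).

## 3 Dual Learning under Pointwise Constraints

Let $\mathfrak D$ be an unknown distribution of pairs $(x,y)$ and consider

$$
P^\star=\inf_{\phi\in\mathcal H}\ F(\phi):=\mathbb E\big[\ell_0(\phi(x),y)\big]
\quad\text{subject to}\quad \ell_1(\phi(x),y)\le c\quad\mathfrak D\text{-a.e.}
\tag{P}
$$

Following [1], we judge a predictor by its *gap* and its *violation probability*,

$$
G(\phi)=F(\phi)-P^\star,\qquad V(\phi)=\Pr\big[\ell_1(\phi(x),y)>c\big].
$$

We use the assumptions of [1], with the constants made explicit and the usual measurability conventions.

**Assumption 1.** Predictions lie in a convex subset of a Euclidean space. On this set, $\ell_0(\cdot,y)$ and $\ell_1(\cdot,y)$ are convex, $M$-Lipschitz, and $[0,B]$-valued, and $\ell_0(\cdot,y)$ is $\sigma$-strongly convex.

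**Assumption 2.** The class $\mathcal H$ is convex. Each $\phi\in\mathcal H$ is within uniform distance $\nu>0$ of a member of the parametrized class $\mathcal P\subseteq\mathcal H$. For $i=0,1$, the sets $\{(x,y):\ell_i(f(x),y)>r\}$, with $f\in\mathcal P$ and $r\in\mathbb R$, have VC dimension at most $d_{\mathcal P}$, where $1\le d_{\mathcal P}<\infty$.

**Assumption 3.** Some $\phi^{\rm s}\in\mathcal H$ satisfies $\ell_1(\phi^{\rm s}(x),y)\le c-\xi$ almost everywhere, where $\xi>2M\nu$.

Given $N$ i.i.d. samples and $\lambda\in\mathbb R_+^N$, the empirical Lagrangian is

$$
\hat L(f,\lambda)=\frac1N\sum_{n=1}^N\Big[\ell_0(f(x_n),y_n)+\lambda_n\big(\ell_1(f(x_n),y_n)-c\big)\Big].
$$

**Definition 1.** A *Lagrangian minimizer* is an $f\in\mathcal P$ such that $\hat L(f,\lambda)\le\inf_{f'\in\mathcal P}\hat L(f',\lambda)+\nu/10$ for some $\lambda\in\mathbb R^N_+$. A *$k$-ensemble* is a convex combination of at most $k$ Lagrangian minimizers, each with its own $\lambda$.

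Exact minimizers are included, and nothing is assumed about how $\lambda$ is found. The definition thus covers optimal, clipped, parametrized, and hand-tuned multipliers. It also covers tightened constraints, since changing $c$ does not change the minimizers. Ensembles belong to $\mathcal H$, and $1$-ensembles belong to $\mathcal P$.

## 4 Lower Bounds for Dual Learning

The problems in this section are otherwise well behaved. We call a problem *regular* if:

- it satisfies Assumptions 1–3 with $(B,M,\sigma,\xi)=(9,6,2,1/10)$;
- its input space is finite, $\mathcal P$ is compact, and $\ell_0$ is the scalar squared error;
- (P) has an optimal multiplier bounded by $2$;
- $\mathcal P$ contains a model with $V=0$ and $G\le3\nu$.

The last property ensures that a good model is available. The lower bounds show that the Lagrangian does not select it.

### 4.1 One Minimizer Is Not Enough

**Theorem 1.** *For every $\nu\le10^{-4}$ there is a regular problem, with $\ell_1=\ell_0$ and $d_{\mathcal P}=O(1/\nu)$, such that for every sample, every Lagrangian minimizer $f$ satisfies*

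$$
V(f)\,\big(V(f)+[G(f)]_+\big)^2\ge\frac{\nu}{27000}
\qquad\text{and}\qquad V(f)\ge\frac{\nu}{27000}.
$$

*In particular, $\max\{G(f),V(f)\}\ge\nu^{1/3}/48$.*

*Proof.* See Appendix A.

The exponent has a simple source. A random, zero-mean perturbation of height $\alpha$ on a set of measure $\epsilon$ raises a smooth loss by about $\alpha^2\epsilon$. Assumption 2 allows $\mathcal P$ to favor the perturbed models by $\nu$. When $\alpha^2\epsilon\ll\nu$, one of them therefore beats the unperturbed model, whatever the multipliers.

Near-PACC learning [1, Def. 3] requires $V$ to become arbitrarily small with enough samples. By Theorem 1, no rule that returns a Lagrangian minimizer achieves this in general, whatever gap it is allowed. Drawing a minimizer at random does not lower the floor on $V$ either. The feasibility argument in [1] lets the multipliers grow while keeping the minimizer fixed. That step is valid at a saddle point, which need not exist when $\mathcal P$ is non-convex.

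### 4.2 The Size of an Ensemble

Averaging can cancel the perturbations. The next result limits how quickly it does so.

**Theorem 2.** *For every $\nu\le10^{-4}$, $0<\alpha\le1/20$, and integer $k\ge1$, there is a regular problem, with $\ell_1$ the absolute error and $d_{\mathcal P}\le4k+2$, such that the following holds. For every $N$, with probability at least $9/10$ over the sample, every $k$-ensemble $\phi$ with $G(\phi)\le\alpha$ has*

$$
V(\phi)\ \ge\ 10^{-6}\,\frac{\nu}{\nu+k\alpha^2}\,e^{-400k\alpha^2}. \tag{2}
$$

*Proof.* See Appendix B.

The bound applies even to a learner that knows $\mathfrak D$ and chooses the multipliers and averaging weights optimally. It also bounds from below the number of training runs of any dual method that averages its iterates. Two extensions are proved in Appendix B.3.

**Remark 1 (Smooth penalties).** Replace each term $\lambda_n(\ell_1-c)$ by $\omega_n(\ell_1)$, where $\omega_n$ is any nondecreasing function with a $\kappa$-Lipschitz derivative. This includes the augmented Lagrangian with penalty parameter $\kappa$. For each $\kappa$, Theorem 2 remains true with $\nu/(1+\kappa)$ in place of $\nu$ in (2).

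**Remark 2 (Different distributions).** In [1], the objective and the constraint may have unrelated distributions. In that generality, the right-hand side of (2) can be raised to $\frac3{64}e^{-400k\alpha^2}$, however small $\nu$ is.

## 5 An Optimal Dual Learner

### 5.1 The Algorithm

We tighten the constraint by $\tau$ and cap the multipliers. Write $\langle u,v\rangle=\frac1N\sum_nu_nv_n$ and define

$$
s(\phi)_n=\ell_1(\phi(x_n),y_n)-c+\tau,\qquad
\tau=\frac{\alpha\xi}{8B},\qquad R=\frac{4B}{\xi},\qquad \epsilon'=\frac\epsilon8,
$$

$$
W=\{w\in[0,1/\epsilon']^N:\langle w,\mathbf 1\rangle=1\},\qquad
\Lambda=\{rw:0\le r\le R,\ w\in W\}.
$$

The set $\Lambda$ is convex and compact. The updates use the Bregman divergence $D_\psi$ of

$$
\psi(\lambda)=\frac1N\sum_{n=1}^N\big[(\lambda_n+a)\log(1+\lambda_n/a)-\lambda_n\big].
$$

Multipliers well below $a$ move additively, as in [1], and those well above $a$ move multiplicatively. The parameters $a,\eta,m,T$ are set in Appendix C.

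**Algorithm 1.** Start from $\lambda^0=\bar\lambda^0=0$. For $t=1,\dots,T$, let $m_t=\min\{(t+1)/2,m\}$ and $\eta_t=\eta m_t/m$, and do the following.

1. Set $\mu^t=(1-1/m_t)\bar\lambda^{t-1}+\lambda^{t-1}/m_t$.
2. Obtain a Lagrangian minimizer $f_t$ for the multipliers $\mu^t$.
3. Set $\lambda^t=\arg\max_{\lambda\in\Lambda}\{\eta_t\langle\lambda,s(f_t)\rangle-D_\psi(\lambda,\lambda^{t-1})\}$.
4. Set $\bar\lambda^t=(1-1/m_t)\bar\lambda^{t-1}+\lambda^t/m_t$.

Let $\pi_t=m_t/\sum_j m_j$. Return either $\bar\phi=\sum_t\pi_tf_t$ or an average of $k$ models drawn from $\pi$.

### 5.2 Matching Guarantees

**Theorem 3.** *Under Assumptions 1–3, there is a constant $C$, depending only on $B,M,\sigma,\xi$, with the following property. Let $C\nu\le\alpha\le1$ and $\epsilon,\delta\in(0,1/2]$, and let*

$$
N\ge C\left[\frac{d_{\mathcal P}+\log(1/\delta)}{\alpha^2}+\frac{d_{\mathcal P}\log(1/\epsilon)+\log(1/\delta)}{\epsilon}\right],
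\qquad
k=\left\lceil\frac{C}{\alpha^2}\log\Big(1+\frac\nu\epsilon\Big)\right\rceil .
$$

*Algorithm 1 can be tuned to return a predictor $\phi^\dagger$ that has $G(\phi^\dagger)\le\alpha$ and $V(\phi^\dagger)\le\epsilon$ with probability at least $1-\delta$, in either of the following forms:*

*(i) a $k$-ensemble;*

*(ii) the weighted average of all its iterates, after $T\le C\big(k+\min\{\alpha/\nu,(\alpha\epsilon)^{-1/2}\}\big)$ iterations.*

*Proof.* See Appendix C.

Let $k^\star(\alpha,\epsilon,\nu)$ be the least $k$ such that, on every regular problem and for all large $N$, some $k$-ensemble has $G\le\alpha$ and $V\le\epsilon$ with probability at least $1/2$.

**Corollary 1.** *For $\nu\le10^{-4}$, $C\nu\le\alpha\le1/20$, and $\epsilon\le10^{-7}$,*

$$
k^\star(\alpha,\epsilon,\nu)=\Theta\big(1+\alpha^{-2}\log(1+\nu/\epsilon)\big).
$$

*Proof.* Theorem 3(i) gives the upper bound. For the lower bound, put $q=k^\star\alpha^2$. Theorem 2 gives $\epsilon\ge10^{-6}\nu e^{-400q}/(\nu+q)$. If $q\le\nu$, the right-hand side exceeds $10^{-7}$, so $q>\nu$. Hence

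$$
1+\nu/\epsilon\le1+2\cdot10^6\,q\,e^{400q}\le e^{3\cdot10^6q}.\qquad\square
$$

With equal tolerances $\alpha=\epsilon$, the best accuracy that one model can guarantee is $\Theta(\nu^{1/3})$. With $k\lesssim\nu^{-2}$ models, it is $\Theta((\nu/k)^{1/3})$.

The gap $\alpha=\Theta(\nu)$ sought in [1] is attainable with arbitrarily small violation probability, but it takes $\Theta(\nu^{-2}\log(1+\nu/\epsilon))$ models. In this regime, Theorem 3(ii) shows that Algorithm 1 also uses an optimal number of training runs. The same is true when $\alpha=\epsilon$ and $\nu\ge\epsilon^2$.

## 6 Conclusion

We determined, up to constants, how many Lagrangian minimizers must be averaged to meet a pointwise constraint. A single model is guaranteed to suffice only when the approximation error is $O(\alpha^2\epsilon)$.

These are worst-case results over parametrizations, and particular architectures may do better. They do not restrict learners that solve the constrained problem directly or combine models nonlinearly, for instance by a median. We also leave open whether the additive term in Theorem 3(ii) is necessary.

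## Broader Impact

Convergence of the multipliers does not certify that a trained model meets a per-individual requirement. When such a requirement concerns safety or fairness, the violation rate of the deployed model should be measured directly.

## References

[1] L. F. O. Chamon and A. Ribeiro, "Probably approximately correct constrained learning," *NeurIPS*, 2020. arXiv:2006.05487.

[2] L. F. O. Chamon, S. Paternain, M. Calvo-Fullana, and A. Ribeiro, "Constrained learning with non-convex losses," *IEEE Trans. Inf. Theory*, 2023.

[3] J. Elenter, L. F. O. Chamon, and A. Ribeiro, "Near-optimal solutions of constrained learning problems," *ICLR*, 2024. arXiv:2403.11844.

[4] I. Boero, I. Hounie, L. F. O. Chamon, and A. Ribeiro, "Everywhere learning: Artificial intelligence with pointwise constraints," arXiv:2606.01557, 2026.

[5] I. Boero, J. Nixon, and A. Ribeiro, "Learning samples importance: Parameterizing dual variables in everywhere learning," arXiv:2609.36310, 2026.

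[6] A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford, and H. Wallach, "A reductions approach to fair classification," *ICML*, 2018.

[7] A. Cotter, H. Jiang, and K. Sridharan, "Two-player games for efficient non-convex constrained optimization," *ALT*, 2019.

[8] I. Das and J. E. Dennis, "A closer look at drawbacks of minimizing weighted sums of objectives for Pareto set generation in multicriteria optimization problems," *Structural Optimization*, 1997.

[9] Y. Freund, "Boosting a weak learning algorithm by majority," *Information and Computation*, 1995.

[10] P. Klein and N. E. Young, "On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms," *SIAM J. Comput.*, 2015.

[11] V. Mirrokni, R. Paes Leme, A. Vladu, and S. C. Wong, "Tight bounds for approximate Carathéodory and beyond," *ICML*, 2017.

[12] O. Devolder, F. Glineur, and Y. Nesterov, "Intermediate gradient methods for smooth convex problems with inexact oracle," CORE Discussion Paper, 2013.

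[13] U. Ghai, E. Hazan, and Y. Singer, "Exponentiated gradient meets gradient descent," *ALT*, 2020.

[14] R. A. Servedio, "Smooth boosting and learning with malicious noise," *JMLR*, 2003.

[15] S. J. Montgomery-Smith, "The distribution of Rademacher sums," *Proc. Amer. Math. Soc.*, 1990.

[16] Y. Li, P. M. Long, and A. Srinivasan, "Improved bounds on the sample complexity of learning," *J. Comput. Syst. Sci.*, 2001.

## A Proof of Theorem 1

We first describe a family of regular problems used in both lower bounds. We then give a condition that confines all Lagrangian minimizers to a prescribed set $\mathcal E$. Finally, we choose $\mathcal E$ so that all its members are poor solutions.

### A.1 A family of regular problems

Let the input space be a finite set $A\cup\{\mathsf b\}$ with $\mathfrak D(A)=\mathfrak D(\{\mathsf b\})=1/2$. Take $y\equiv0$, $c=1$, and predictions $z\in[0,3]$. Let $\ell_0=z^2$, and let $\ell_1$ be either $z^2$ or $|z|$. Define $h_t=1-t$ on $A$ and $h_t(\mathsf b)=\frac12+4t$, and put

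$$
\mathcal K_0=\Big\{h_t+g:\ |t|\le\tfrac1{10},\ \ g(\mathsf b)=0,\ \ \mathbb E g=0,\ \ \tfrac1{10}\le h_t+g\le2\Big\}.
$$

This set is convex and compact. The parameter $t=t(\phi)$ of $\phi\in\mathcal K_0$ is determined by $\phi(\mathsf b)$.

Let $\mathcal K\subseteq\mathcal K_0$ be a closed convex set containing every $h_t$ with $|t|\le1/10$, and let $\mathcal E\subseteq\mathcal K$ be closed. Define

$$
\mathcal H=\{\phi+r:\phi\in\mathcal K,\ 0\le r\le\nu\},\qquad
\mathcal P=\mathcal E\cup(\mathcal K+\nu).
$$

**Lemma 1.** *For $\nu\le10^{-4}$ this problem is regular, and $G(\phi)\ge t(\phi)$ for all $\phi\in\mathcal K$.*

*Proof.* Assumption 1 is immediate. The class $\mathcal H$ is convex and $\phi+r$ is within $\nu$ of $\phi+\nu$, which gives Assumption 2. Assumption 3 holds with $h_{1/10}\equiv9/10$.

For $r\ge0$,

$$
F(h_t+g+r)\ge F(h_t+g)=\tfrac58+t+\tfrac{17}2t^2+\mathbb Eg^2\ge\tfrac58+t. \tag{3}
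$$

The mean of $h_t+g+r$ on $A$ is $1-t+r$, so feasibility forces $t\ge0$. Since $h_0$ is feasible, $P^\star=5/8$, and (3) gives $G\ge t$.

Take the multiplier $2\cdot\mathbf 1_A$ for the absolute error and $\mathbf 1_A$ for the squared error. In both cases the penalty is at least $r-t$, where the second case uses $z^2-1\ge2(z-1)$. By (3), the population Lagrangian is at least $P^\star$ on $\mathcal H$, so these multipliers are optimal.

Finally, $h_\nu+\nu\in\mathcal P$ is feasible and has gap $\frac52\nu+\frac{25}2\nu^2\le3\nu$. $\square$

### A.2 Confining the minimizers

**Lemma 2.** *Suppose that each $\phi\in\mathcal K$ is the mean of a finitely supported random $f\in\mathcal E$ whose pointwise variance $\operatorname{var}(x)$ satisfies one of the following:*

*(a) $\operatorname{var}(x)\le2\nu\phi(x)-\nu/5$ for all $x$;*

*(b) $\frac1N\sum_n\operatorname{var}(x_n)\le\nu/10$, and $\ell_1$ is the absolute error.*

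*Then every Lagrangian minimizer lies in $\mathcal E$.*

*Proof.* Taking expectations over $f$, at every $x$ we have

$$
\mathbb E f(x)^2<(\phi(x)+\nu)^2-2\nu\phi(x)+\operatorname{var}(x),\qquad
\mathbb E|f(x)|<\phi(x)+\nu .
$$

Recall that $2\nu\phi\ge\nu/5$. In either case, replacing $\phi+\nu$ by $f$ lowers the expected empirical objective by more than $\nu/10$. It also does not raise the expected constraint loss at any point. Thus, for every $\lambda\ge0$,

$$
\mathbb E\hat L(f,\lambda)<\hat L(\phi+\nu,\lambda)-\nu/10 .
$$

Hence no member of $\mathcal K+\nu$ is a Lagrangian minimizer. $\square$

### A.3 The construction

Let $A$ consist of $n_A=\lceil3/\nu\rceil$ equally likely points, so that $d_{\mathcal P}\le n_A+1$. Take $\ell_1=\ell_0$ and $\mathcal K=\mathcal K_0$. Put $\gamma=\nu^{1/3}/30$ and $v(f)=\mathfrak D(f\ge1+\gamma)$, and define

$$
\mathcal E=\big\{f\in\mathcal K:\ v(f)\,\big(v(f)+[t(f)]_+\big)^2\ge\gamma^3\big\}.
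$$

This set is closed because $v$ is upper semicontinuous.

We have $v\le V$, $t\le G$, and $v+[t]_+\le\frac12+\frac1{10}<1$. Since $\gamma^3=\nu/27000$, every member of $\mathcal E$ satisfies both displayed inequalities of Theorem 1. The first gives $4\max\{G,V\}^3\ge\gamma^3$, which implies the last claim. It remains to verify condition (a) of Lemma 2.

If $\phi\in\mathcal E$, take $f=\phi$. Otherwise $v(\phi)<\gamma$. Write $t=t(\phi)$ and $\beta=[t]_++3\gamma$, so that $\nu^{1/3}/10\le\beta\le1/8$.

**Many points are close to the threshold.** A fraction at most $2\gamma$ of $A$ has $\phi\ge1+\gamma$, and $\phi\le2$ everywhere. The mean of $[\phi-1]_+$ on $A$ is therefore at most $3\gamma$. The mean of $1-\phi$ on $A$ is $t$, so that of $[1-\phi]_+$ is at most $\beta$. By Markov's inequality, the set

$$
A'=\{x\in A:1-2\beta\le\phi(x)<1+\gamma\}
$$

has at least $(\frac12-2\gamma)n_A\ge n_A/4$ elements.

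**The perturbation.** Let $j=\lfloor n_A\nu/(72\beta^2)\rfloor$. The bounds on $\beta$ and $\nu$ give $1\le j\le n_A/8$. Choose a uniformly random ordered pair of disjoint sets $I,J\subseteq A'$, each of size $j$, and set

$$
f=\phi+3\beta(\mathbf 1_I-\mathbf 1_J).
$$

The modified values lie in $[1-5\beta,\,1+\gamma+3\beta]\subseteq[\frac1{10},2]$. Hence $f\in\mathcal K$, $t(f)=t$, and the mean of $f$ is $\phi$.

The variance vanishes outside $A'$. On $A'$ it equals $18\beta^2j/|A'|\le\nu$, while $\phi\ge3/4$. The variance bound in (a) follows.

**The perturbed model lies in $\mathcal E$.** On $I$ we have $f\ge1+\beta\ge1+\gamma$, so

$$
v(f)\ge\frac{j}{2n_A}\ge\frac{\nu}{288\beta^2}.
$$

If $\beta\ge6\gamma$, then $[t]_+\ge\beta/2$ and $v(f)[t]_+^2\ge\nu/1152\ge\gamma^3$. If $\beta<6\gamma$, then $v(f)\ge27000\gamma/10368\ge\gamma$. In both cases $f\in\mathcal E$. $\square$

## B Proof of Theorem 2

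We use $4k$ perturbations that sum to zero, although no $k$ of them come close to cancelling.

### B.1 Anti-concentration

The following estimate reduces to a lower tail bound for Rademacher sums, of the kind in [15]. We give a direct proof.

**Lemma 3.** *Let $x$ be uniform on $S=\{x\in\{-1,1\}^{4k}:\sum_ix_i=0\}$. If $w$ is a probability vector with at most $k$ nonzero entries and $0<z\le1/10$, then*

$$
\Pr\Big[\sum_iw_ix_i>z\Big]\ge\tfrac3{64}e^{-100kz^2}.
$$

*Proof.* Generate $x$ by choosing a uniform perfect matching of the coordinates and giving each pair opposite signs, with independent fair orientations.

A coordinate in the support of $w$ is matched inside the support with probability at most $(k-1)/(4k-1)\le1/4$. By Markov's inequality, with probability at least $1/2$ such coordinates have total weight at most $1/2$. Fix a matching with this property. The sum is then distributed as $Y=\sum_{j=1}^kv_jr_j$, where the $r_j$ are independent fair signs, $v_j\ge0$, and $\sum_jv_j\ge1/2$.

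Suppose that $\|v\|_2\ge2z$. Since $\mathbb EY^4\le3\|v\|_2^4$, the Paley–Zygmund inequality gives $\Pr[Y^2>\|v\|_2^2/4]\ge3/16$. By symmetry, $\Pr[Y>z]\ge3/32$.

Suppose instead that $\|v\|_2<2z$. Let $\mathbb Q$ make the signs independent with mean $10z$. Under $\mathbb Q$, the variable $Y$ has mean at least $5z$ and variance at most $4z^2$, so $\mathbb Q[Y>z]\ge3/4$ by Chebyshev's inequality. The density of $\mathbb Q$ with respect to fair signs has second moment $(1+100z^2)^k$. By Cauchy–Schwarz, $\Pr[Y>z]\ge\frac9{16}e^{-100kz^2}$.

Multiplying by the probability of the matching event proves the claim. $\square$

### B.2 The construction

In Appendix A.1, take the absolute error for $\ell_1$ and let $A=S\cup\{\mathsf a\}$. Put

$$
u=\min\Big\{\tfrac12,\sqrt{\nu+100k\alpha^2}\Big\},\qquad p=\frac{\nu}{100u^2}\le\frac1{100}.
$$

Spread mass $p$ uniformly on $S$ and give mass $\frac12-p$ to $\mathsf a$. Let $g_i(x)=ux_i$ on $S$ and $g_i=0$ elsewhere. Define

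$$
\mathcal E=\{h_t+g_i:|t|\le\tfrac1{10},\ 1\le i\le4k\},\qquad\mathcal K=\operatorname{conv}\mathcal E\subseteq\mathcal K_0 .
$$

Since $\sum_ig_i=0$, the set $\mathcal K$ contains every $h_t$. The class $\mathcal P$ lies in the span of $\mathbf 1_A,\mathbf 1_{\{\mathsf b\}},g_1,\dots,g_{4k}$. This span contains the constants, so $d_{\mathcal P}\le4k+2$.

Each $\phi=h_t+\sum_iw_ig_i\in\mathcal K$ is the mean of $h_t+g_i$ with $i\sim w$. Its variance is at most $u^2\mathbf 1_S$, whose $\mathfrak D$-mean is $\nu/100$. By Markov's inequality, with probability at least $9/10$, condition (b) of Lemma 2 holds for all $\phi\in\mathcal K$ simultaneously.

On this event, every $k$-ensemble has the form $\phi=h_t+\sum_iw_ig_i$, where $w$ is a probability vector with at most $k$ nonzero entries. If $G(\phi)\le\alpha$, then $t\le\alpha$ by Lemma 1. The constraint is then violated at each $x\in S$ with $\sum_iw_ix_i>\alpha/u$. Since $\alpha/u\le1/10$, Lemma 3 gives

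$$
V(\phi)\ge\tfrac3{64}\,p\,e^{-100k\alpha^2/u^2}.
$$

Finally, $p\ge10^{-4}\nu/(\nu+k\alpha^2)$ and $100k\alpha^2/u^2\le1+400k\alpha^2$. As $3/(64e)>10^{-2}$, this proves (2). $\square$

### B.3 Proof of Remarks 1 and 2

For Remark 1, smoothness and monotonicity give

$$
\mathbb E\,\omega_n(f(x_n))\le\omega_n(\phi(x_n)+\nu)+\tfrac\kappa2\operatorname{var}(x_n).
$$

The proof of Lemma 2(b) therefore applies whenever $(1+\kappa)\frac1N\sum_n\operatorname{var}(x_n)\le\nu/10$. It suffices to use $\nu/(1+\kappa)$ in place of $\nu$ in the definitions of $u$ and $p$.

For Remark 2, take $u=1/2$. Let the objective distribution be uniform on $\{\mathsf a,\mathsf b\}$ and the constraint distribution be uniform on $S$. Inequality (3) still holds, and feasibility still forces $t\ge0$. The variance vanishes on the objective's sample, so the proof of Lemma 2(b) applies. Lemma 3 with $z=2\alpha$ gives the claim. $\square$

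## C Proof of Theorem 3

The proof has four steps. We bound the saddle-point error of Algorithm 1 and deduce that its iterates have small variance. We then use this variance to subsample them, and finally pass from the sample to $\mathfrak D$.

We may assume that $B\ge\max\{1,\xi\}$. Constants in $O(\cdot)$ depend only on $B,M,\sigma,\xi$. Let $\hat F$ be the empirical objective and $\|\phi\|^2=\frac1N\sum_n|\phi(x_n)|^2$. Define

$$
L(\phi,\lambda)=\hat F(\phi)+\langle\lambda,s(\phi)\rangle,\qquad
d(\lambda)=\inf_{\phi\in\mathcal H}L(\phi,\lambda),\qquad
Q(s)=\max_{w\in W}\langle w,s\rangle,
$$

$$
\Psi(\phi)=\max_{\lambda\in\Lambda}L(\phi,\lambda)=\hat F(\phi)+R\,[Q(s(\phi))]_+,\qquad
\Psi^\star=\inf_{\mathcal H}\Psi .
$$

Note that $d\le\Psi^\star$ on $\Lambda$.

Put $\Delta=\nu/10+(1+R)M\nu$. For $C$ large enough, $\alpha\ge C\nu$ implies $\Delta\le\alpha/40$ and $8M\nu\le\tau$. Given a target accuracy $\Gamma\in[\Delta,\alpha/40]$, set

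$$
m=\min\Big\{\frac\Gamma\Delta,\frac1{\sqrt{\Gamma\epsilon}}\Big\}\ge1,\qquad
\eta=\frac{\Gamma}{RB^2},\qquad a=\frac{m\sigma}{2\eta M^2},
$$

$$
T=\Big\lceil4m+\frac{2R}{\eta\Gamma}\log\Big(1+\frac R{a\epsilon'}\Big)\Big\rceil .
$$

Here $R/(a\epsilon')=O(\Gamma/(m\epsilon))$. If $m=\Gamma/\Delta$, the second term of $T$ is $O(\Gamma^{-2}\log(1+\nu/\epsilon))$. Otherwise it is $O(m)$, by $\log(1+x)\le x$. Hence

$$
T=O\big(m+\Gamma^{-2}\log(1+\nu/\epsilon)\big). \tag{4}
$$

### C.1 The optimization gap

**Proposition 1.** *For every $\lambda\in\Lambda$, we have $\sum_t\pi_tL(f_t,\lambda)\le\Psi^\star+4\Gamma$.*

*Proof.* The functions $L$ and $\hat L$ differ by a term that does not depend on the model. Since $\mu^t\in\Lambda$, Assumptions 1 and 2 give $L(f_t,\mu^t)\le d(\mu^t)+\Delta$. For $\phi\in\mathcal H$, strong convexity at the midpoint of $\phi$ and $f_t$ gives

$$
d(\mu^t)\le\tfrac12L(\phi,\mu^t)+\tfrac12L(f_t,\mu^t)-\tfrac\sigma8\|\phi-f_t\|^2 .
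$$

Combining the two,

$$
L(\phi,\mu^t)-L(f_t,\mu^t)\ge-2\Delta+\tfrac\sigma4\|\phi-f_t\|^2. \tag{5}
$$

Each summand of $\psi$ has second derivative $1/(\lambda_n+a)$, so

$$
D_\psi(\lambda',\lambda)\ge\frac1N\sum_n\frac{(\lambda'_n-\lambda_n)^2}{2(\lambda_n+\lambda'_n+a)}.
$$

Let $e=s(\phi)-s(f_t)$. Then $|e_n|\le B$ and $\langle e,e\rangle\le M^2\|\phi-f_t\|^2$. Young's inequality gives

$$
|\langle\lambda^t-\lambda^{t-1},e\rangle|\le\frac{D_\psi(\lambda^t,\lambda^{t-1})}{\eta_t}+\eta_tRB^2+\frac{\eta_taM^2}2\|\phi-f_t\|^2. \tag{6}
$$

By construction,

$$
m_t(\bar\lambda^t-\mu^t)=\lambda^t-\lambda^{t-1},\qquad
\frac{\eta_taM^2}{2}=\frac{m_t\sigma}{4},\qquad
m_t\Delta\le\Gamma,\qquad \eta_tRB^2\le\Gamma .
$$

Multiply (5) by $m_t$, add $\langle\lambda^t-\lambda^{t-1},e\rangle$ to both sides, and apply (6). The quadratic terms cancel. Taking the infimum over $\phi$ leaves

$$
m_t\,d(\bar\lambda^t)\ge m_tL(f_t,\bar\lambda^t)-3\Gamma-D_\psi(\lambda^t,\lambda^{t-1})/\eta_t .
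$$

Since $L$ is affine in the multipliers,

$$
m_tL(f_t,\bar\lambda^t)\ge(m_t-1)\,d(\bar\lambda^{t-1})+L(f_t,\lambda^t).
$$

The optimality condition of step 3 gives

$$
\eta_t\big[L(f_t,\lambda)-L(f_t,\lambda^t)\big]\le D_\psi(\lambda,\lambda^{t-1})-D_\psi(\lambda,\lambda^t)-D_\psi(\lambda^t,\lambda^{t-1}).
$$

With $q_t=\Psi^\star-d(\bar\lambda^t)\ge0$, the last three displays yield

$$
L(f_t,\lambda)-\Psi^\star-3\Gamma\le(m_t-1)q_{t-1}-m_tq_t+\frac{D_\psi(\lambda,\lambda^{t-1})-D_\psi(\lambda,\lambda^t)}{\eta_t}.
$$

Multiply by $m_t$ and sum over $t$. We have $m_1=1$ and $m_t(m_t-1)\le m_{t-1}^2$ for $t\ge2$, so the terms in $q$ have a nonpositive sum. The divergences telescope because $m_t/\eta_t=m/\eta$. Moreover, $T\ge4m$ implies $\sum_tm_t\ge mT/2$. Therefore

$$
\sum_t\pi_tL(f_t,\lambda)\le\Psi^\star+3\Gamma+\frac{2D_\psi(\lambda,0)}{\eta T}.
$$

Finally,

$$
D_\psi(\lambda,0)=\psi(\lambda)\le\frac1N\sum_n\lambda_n\log(1+\lambda_n/a)\le R\log\Big(1+\frac{R}{a\epsilon'}\Big),
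$$

so the last term is at most $\Gamma$ by the choice of $T$. $\square$

### C.2 The averaged model

Let $\bar s=\sum_t\pi_ts(f_t)$ and $\Sigma=\sum_t\pi_t\|f_t-\bar\phi\|^2$. By convexity, $s(\bar\phi)\le\bar s$. Maximizing over $\lambda$ in Proposition 1 and using strong convexity gives

$$
\hat F(\bar\phi)+\tfrac\sigma2\Sigma+R\,[Q(\bar s)]_+\le\Psi^\star+4\Gamma. \tag{7}
$$

We compare $\Psi^\star$ with the value of $\Psi$ at three points. Put $\beta=\tau/\xi=\alpha/(8B)$.

**Variance.** Since $\Psi^\star\le\Psi(\bar\phi)\le\hat F(\bar\phi)+R[Q(\bar s)]_+$, inequality (7) gives

$$
\Sigma\le8\Gamma/\sigma. \tag{8}
$$

**Feasibility.** Suppose that $Q(\bar s)>\tau/2$, and let $\phi'=(1-\beta)\bar\phi+\beta\phi^{\rm s}$. Almost surely $s(\phi^{\rm s})\le\tau-\xi\le-\xi/2$. Hence

$$
[Q(s(\phi'))]_+\le Q(\bar s)-\tau/2,\qquad \hat F(\phi')\le\hat F(\bar\phi)+\alpha/8 .
$$

As $R\tau/2=\alpha/4$, inequality (7) gives $\Psi(\phi')\le\Psi^\star+4\Gamma-\alpha/8<\Psi^\star$, a contradiction. So $Q(\bar s)\le\tau/2$. Normalized uniform weights on any set of at least $\epsilon'N$ indices belong to $W$. It follows that

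$$
\#\{n:\bar s_n>\tau/2\}<\epsilon'N. \tag{9}
$$

**Near-optimality.** Fix a feasible $\phi^\circ$ with $F(\phi^\circ)\le P^\star+\alpha/8$, and let $\phi_\tau=(1-\beta)\phi^\circ+\beta\phi^{\rm s}$. Then $F(\phi_\tau)\le P^\star+\alpha/4$, and almost surely $s(\phi_\tau)\le0$. Thus $\Psi^\star\le\hat F(\phi_\tau)$, and (7) gives

$$
\hat F(\bar\phi)\le\hat F(\phi_\tau)+\alpha/10. \tag{10}
$$

It now suffices to produce a predictor $\phi^\dagger$ of the required form such that

$$
\hat F(\phi^\dagger)\le\hat F(\bar\phi)+\alpha/10,\qquad
\#\{n:s(\phi^\dagger)_n>3\tau/4\}\le2\epsilon'N, \tag{11}
$$

as Appendix C.4 will show. For part (ii), take $\Gamma=\alpha/40$ and $\phi^\dagger=\bar\phi$. Then (11) follows from (9), and (4) gives the stated number of iterations.

### C.3 Subsampling

For part (i), we need an exponential tail bound that is also linear in the variance, because (8) only controls the variance on average over the sample.

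**Lemma 4.** *Let $X_1,\dots,X_k$ be i.i.d. with mean zero, variance $v$, and $|X_i|\le1$. For $0<z\le1$,*

$$
\Pr\Big[\frac1k\sum_iX_i>z\Big]\le\frac{v}{e^{kz^2/4}-1}.
$$

*Proof.* Let $q=kz^2/4$, $Y=\frac z2\sum_iX_i$, and $\chi(x)=e^x-1-x\ge0$. Using $e^x\le1+x+x^2$ for $|x|\le1$, and then convexity together with $v\le1$,

$$
\mathbb E\chi(Y)\le e^{vq}-1\le v(e^q-1).
$$

On the event in question, $Y>2q$, so $\chi(Y)\ge\chi(2q)=(e^q-1)^2+2\chi(q)\ge(e^q-1)^2$. Markov's inequality concludes the proof. $\square$

Take $\Gamma=\Delta$, and let $\phi^\dagger$ be the average of $k$ independent draws from $\pi$. By convexity, $s(\phi^\dagger)_n$ is at most the average of the sampled slacks.

For each $n$, apply Lemma 4 to $(s(f_t)_n-\bar s_n)/B$ with $z=\tau/(4B)$. These variances average over $n$ to at most $M^2\Sigma/B^2$. By (8), the expected fraction of indices with $s(\phi^\dagger)_n>\bar s_n+\tau/4$ is at most $\epsilon'/4$ provided that

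$$
k\ge\frac{64B^2}{\tau^2}\log\Big(1+\frac{32M^2\Delta}{\sigma B^2\epsilon'}\Big).
$$

By Markov's inequality and (9), the second condition in (11) then fails with probability at most $1/4$.

Next, $\hat F(\phi^\dagger)-\hat F(\bar\phi)\le M\|\phi^\dagger-\bar\phi\|$ and $\mathbb E\|\phi^\dagger-\bar\phi\|^2=\Sigma/k$. The first condition in (11) therefore fails with probability at most $1/4$ provided that $k\ge3200M^2\Delta/(\sigma\alpha^2)$.

Since $\Delta=O(\nu)$ and $\log(1+\nu/\epsilon)\ge\nu/2$, the $k$ in Theorem 3 meets both requirements. The conditions (11) can be checked on the sample, so we redraw until they hold. This takes at most two attempts in expectation.

### C.4 The estimation gap

We use two standard bounds for a family of sets of VC dimension at most $d$ (see [16]). Let $\hat{\mathfrak D}$ be the empirical distribution. For an absolute constant $C_0$, each of the following holds with probability at least $1-\delta$, uniformly over the sets $E$ in the family:

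- $|\mathfrak D(E)-\hat{\mathfrak D}(E)|\le C_0\sqrt{(d+\log(1/\delta))/N}$;
- $\mathfrak D(E)\le2\hat{\mathfrak D}(E)+\epsilon/2$, provided that $N\ge C_0(d\log(1/\epsilon)+\log(1/\delta))/\epsilon$.

Apply the first to the superlevel sets of $\ell_0$ and the second to those of $\ell_1$, each with failure probability $\delta/2$.

Integrating the first bound over the levels gives $|F-\hat F|\le\alpha/16$ on $\mathcal P$. By Assumption 2, $|F-\hat F|\le\alpha/16+2M\nu\le\alpha/8$ on $\mathcal H$. Together with (10) and (11),

$$
F(\phi^\dagger)\le F(\phi_\tau)+\frac\alpha5+\frac\alpha4\le P^\star+\alpha .
$$

For feasibility, choose $f\in\mathcal P$ within uniform distance $\nu$ of $\phi^\dagger\in\mathcal H$, and let $E=\{(x,y):\ell_1(f(x),y)>c-M\nu\}$. Every point at which $\phi^\dagger$ violates the constraint lies in $E$. On the other hand, if $s(\phi^\dagger)_n\le3\tau/4$, then

$$
\ell_1(f(x_n),y_n)\le c-\tau/4+M\nu\le c-M\nu .
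$$

So (11) gives $\hat{\mathfrak D}(E)\le2\epsilon'$, and therefore

$$
V(\phi^\dagger)\le\mathfrak D(E)\le4\epsilon'+\epsilon/2=\epsilon .\qquad\square
$$
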